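# A Lower Bound for Estimating Fréchet Means at Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hundrieser, Eltzner and Huckemann showed that, near a distribution with several Fréchet means, every estimator has an error comparable to the diameter of the mean set. Their bound is zero when the mean is unique, as it is for smeary and finite sample smeary distributions. We remove the assumption of non-uniqueness. For every distribution $P$ on a compact metric space, we bound the minimax error with $n$ observations over a Hellinger neighborhood of $P$ from below by the error of the sample Fréchet mean at $P$ with $N\asymp n\sqrt{\log K}$ observations. Here $K$ is a covering number, and the constants are universal. In finite dimension $N\asymp n\sqrt{\log n}$, and the neighborhood has squared radius $\sqrt{\log n}/n$. We show that the factor $\sqrt{\log K}$ is optimal in general, and that it can be dropped for non-singular distributions on closed Riemannian manifolds. We also determine the exact value of the minimax risk that the earlier theorem bounds.

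## 1 Introduction

Directions, shapes and distributions are data that cannot be averaged linearly. Their standard location descriptor goes back to Fréchet (1948). For a law $P$ on a metric space $(\mathcal X,d)$ it is the set
$$\mathbb M(P)=\operatorname*{argmin}_{x\in\mathcal X}\ \mathbb E_{X\sim P}[d^2(x,X)],$$
and it is usually estimated by the mean set $\mathbb M(P_n)$ of the empirical measure of $n$ independent observations.

This plug-in estimator is well understood. It is consistent (Ziezold, 1977) and, in regular cases, asymptotically normal (Bhattacharya and Patrangenaru, 2005). Rates are known under growth or curvature conditions (Schötz, 2019; Ahidar-Coutrix et al., 2020; Le Gouic et al., 2023). Without such conditions it may converge more slowly than $n^{-1/2}$, which is called *smeariness* (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019; Nakabayashi, 2026). Even at the parametric rate its risk may far exceed the Euclidean benchmark, which is called *finite sample smeariness* (Hundrieser et al., 2020; Tran et al., 2021).

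Hundrieser, Eltzner and Huckemann (2024), cited below as HEH, asked whether another estimator can avoid these effects. With $P_{x,t}=(1-t)P+t\delta_x$, their Theorem 2.5 states for all $n$, $\epsilon\in(0,1)$ and $p\ge1$ that
$$\inf_{\hat P_n}\ \sup_{0<t\le\epsilon,\ x\in\mathbb M(P)}\mathbb E_{P_{x,t}}\big[d^p(\hat P_n,\bar P_{x,t})\big]\ \ge\ \frac12\Big(\frac{\operatorname{diam}\mathbb M(P)}2\Big)^p,\tag{1.1}$$
together with a similar bound in probability. Smeary and finite sample smeary distributions have unique means, so for them the right-hand side vanishes. Huckemann and Lytchak (2026) showed that non-uniqueness is dense on closed manifolds, but their result does not bound the diameters of the nearby mean sets from below.

**Contribution of this work.** We prove a lower bound that holds at every distribution on a compact space (Theorem 2.5). It replaces $\operatorname{diam}\mathbb M(P)$ by an *effective diameter*, which is never smaller and which also accounts for the regions that the sample mean visits. No smoothness, curvature or growth condition is imposed. In finite dimension, for a unique mean $\bar P$ and any $b>0$, the result reads
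$$\inf_{\hat P_n}\ \sup_{H^2(P,Q)\le\sqrt{\log n}/n}\mathbb E_Q\big[d^2(\hat P_n,\bar Q)\big]\ \ge\ \frac1{256}\,\mathbb E_P\big[d^2(\bar P_N,\bar P)\big]-n^{-b}\qquad\text{for all }N\ge Cn\sqrt{\log n}.$$
Here $Q$ ranges over laws with a unique mean, $\bar P_N$ is any sample mean, and $C$ does not depend on $P$. So whatever makes the sample mean slow makes every estimator slow nearby, up to a factor $\sqrt{\log n}$ in the sample size. This factor is optimal (Theorem 2.7), and it disappears on closed manifolds under a mild non-degeneracy condition (Theorem 3.1). We also compute the left-hand side of (1.1) exactly (Proposition 2.3).

The proof conditions the data on the approximate location of their sample mean. The conditional law of one observation then has that location as an approximate population mean. An entropy inequality shows that a mixture of these conditional laws is hard to distinguish from $P$.

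**Outline.** Section 2 states the results and proves the lower bound. Section 3 applies it to several notions of means, and Section 4 discusses its scope. The remaining proofs are in the appendix.

**Notation.** We write $\mathcal P(\mathcal X)$ for the Borel probability measures on $\mathcal X$, and $\bar Q$ for the mean of $Q$ when it is unique. An estimator $\hat P_n$ is a measurable, possibly randomized, function of $n$ i.i.d. observations. The least number of closed balls of radius $r$ covering $\mathcal X$ is $\mathcal N(r)$. For total variation, relative entropy and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ we use the inequalities
$$\mathrm{TV}^2\le H^2\le \mathrm{KL},\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}\tag{1.2}$$
(Tsybakov, 2009, Lemmas 2.3–2.6). Results of HEH are numbered as in the arXiv version.

## 2 Main Results

We work in the framework of HEH.

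**Definition 2.1** (Fréchet $\rho$-means). Let $\rho\colon\mathcal X\times\mathcal X\to\mathbb R$ be Borel, with $\rho(x,\cdot)\in L^1(P)$ for all $x$. Put $F_P(x)=\int\rho(x,y)\,dP(y)$ and $\mathbb M(P)=\operatorname{argmin}F_P$. The mean $\mathbb M$ is *honest* if each $x$ is the only minimizer of $\rho(\cdot,x)$.

The choice $\rho=d^2$ is honest. We abbreviate $F_N=F_{P_N}$.

**Lemma 2.2** (HEH, Lemma 2.4). *If $\mathbb M$ is honest, $x\in\mathbb M(P)$ and $t\in(0,1]$, then $\mathbb M(P_{x,t})=\{x\}$.*

*Proof.* The point $x$ minimizes both terms of $(1-t)F_P+t\rho(\cdot,x)$, and no other point minimizes the second. ∎

We first settle the problem in (1.1), on an arbitrary metric space.

**Proposition 2.3** (Exact risk under non-uniqueness). *Let $\mathbb M$ be honest and $\mathbb M(P)\neq\emptyset$. For all $n$, $\epsilon\in(0,1)$ and $p\ge1$, the left-hand side of (1.1), taken over randomized estimators, equals*
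$$\inf_{\nu\in\mathcal P(\mathcal X)}\ \sup_{x\in\mathbb M(P)}\int d^p(y,x)\,d\nu(y).$$
*This value is at least $(\operatorname{diam}\mathbb M(P)/2)^p$, with equality if $\mathbb M(P)$ consists of two points that have a midpoint.*

*Proof.* Let $\nu$ be the law of $\hat P_n$ under $P^{\otimes n}$. Since $P_{x,t}^{\otimes n}\ge(1-t)^nP^{\otimes n}$, the risk at $P_{x,t}$ is at least $(1-t)^n\int d^p(y,x)\,d\nu(y)$. Letting $t\to0$ gives one inequality. Estimators that ignore the data and draw from a fixed $\nu$ give the other. The lower bound follows by integrating $d^p(y,x)+d^p(y,x')\ge2(d(x,x')/2)^p$, and the Dirac measure at a midpoint attains it. ∎

Thus the best constant in (1.1) is $1$ in place of $1/2$. For the uniform law on the circle the exact value is $\pi^p/(p+1)$, while (1.1) gives $\pi^p/2^{p+1}$. For a unique mean the exact value is zero, so a general bound needs perturbations other than $P_{x,t}$.

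**Assumption (C).** The space $\mathcal X$ is compact with diameter $D>0$, the function $\rho$ is continuous, and $\mathbb M$ is honest.

Under (C) all mean sets are nonempty and compact, and
$$\omega(r):=\min\{\rho(y,x)-\rho(x,x):d(x,y)\ge r\}>0\qquad(0<r\le D).$$
Let $K(\delta)<\infty$ be the least size of a cover of $\mathcal X$ by closed sets such that $|\rho(x,y)-\rho(x',y)|\le\delta$ for all $y$ whenever $x,x'$ lie in the same set. For $\rho=d^2$,
$$\omega(r)\ge r^2\qquad\text{and}\qquad K(\delta)\le\mathcal N\big(\delta/(4D)\big).\tag{2.1}$$

**Definition 2.4** (Effective diameter). Let $N\in\mathbb N$ and $\alpha\in(0,1]$. A closed set $A\subseteq\mathcal X$ is *$(N,\alpha)$-plausible* for $P$ if
$$A\cap\mathbb M(P)\ne\emptyset\qquad\text{or}\qquad\mathbb P_P\big(A\cap\mathbb M(P_N)\ne\emptyset\big)\ge\alpha .$$
The *effective diameter* $\Delta_{N,\alpha}(P)$ is the supremum of $\min_{x\in A,\,y\in B}d(x,y)$ over all pairs of plausible sets $A,B$.

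The event in this definition is $\{\min_AF_N=\min_{\mathcal X}F_N\}$, a closed subset of $\mathcal X^N$. Fix any $x_0\in\mathbb M(P)$ and denote the error of the worst sample mean by
$$Z_N:=\max_{y\in\mathbb M(P_N)}d(x_0,y).$$
Writing $\Delta=\Delta_{N,\alpha}(P)$, we have
$$\Delta\ge\operatorname{diam}\mathbb M(P),\qquad \mathbb P_P(Z_N>\Delta)\le\alpha,\qquad\text{and, if the mean is unique,}\quad\mathbb P_P(Z_N\ge\Delta/2)\ge\alpha.\tag{2.2}$$
Indeed, singletons in $\mathbb M(P)$ are plausible, and hence $\{y:d(x_0,y)\ge r\}$ is not plausible for any $r>\Delta$. This gives the first two claims. If $0<r<\Delta/2$, some plausible set has distance at least $r$ from $x_0$. For a unique mean this forces $\mathbb P_P(Z_N\ge r)\ge\alpha$, which gives the third.

Finally, define the vicinity of $P$ and the local minimax risk by
$$\mathcal U_\epsilon(P):=\{Q:H^2(P,Q)\le\epsilon,\ |\mathbb M(Q)|=1\},\qquad \mathcal R_{n,p}(P,\epsilon):=\inf_{\hat P_n}\sup_{Q\in\mathcal U_\epsilon(P)}\mathbb E_Q\big[d^p(\hat P_n,\bar Q)\big].$$

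**Theorem 2.5** (Lower bound at every distribution). *Assume (C). Let $P\in\mathcal P(\mathcal X)$, $n,N\in\mathbb N$, $\alpha,\gamma\in(0,1)$, $\eta\in(0,D]$ and $p\ge1$, and put*
$$K:=K\Big(\frac{\gamma\,\omega(\eta/2)}{4n}\Big),\qquad\epsilon:=\frac\gamma n+\frac{\log(2K/\alpha)}N .$$

*(i) If $N\ge n\max\{3\gamma^{-1}\sqrt{\log K},\ 24\gamma^{-2}\log(2/\alpha)\}$, then*
$$\mathcal R_{n,p}(P,\epsilon)\ge(1-\gamma)\Big(\frac{\Delta_{N,\alpha}(P)}2-\eta\Big)_+^p$$
*and*
$$\inf_{\hat P_n}\sup_{Q\in\mathcal U_\epsilon(P)}\mathbb P_Q\Big(d(\hat P_n,\bar Q)\ge\frac{\Delta_{N,\alpha}(P)}2-\eta\Big)\ge\frac{1-\gamma}2 .$$

*(ii) If $N\ge3n\max\{1,\sqrt{\log K}\}$, then*
$$\mathcal R_{n,p}(P,\epsilon)\ge2^{-p-4}\Big(\mathbb E_P\big[(Z_N-\eta)_+^p\big]-\alpha D^p\Big).$$

Neither $\epsilon$ nor the conditions on $N$ depend on $P$. In finite dimension, the resolution $\eta$ can be any negative power of $n$ at the cost of a constant.

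**Corollary 2.6.** *Let $\mathcal X$ be compact with $\mathcal N(r)\le(c_0/r)^m$ for $0<r\le c_0$, and let $\rho=d^2$, $b>0$ and $p\ge1$. Put $\epsilon_n=\sqrt{\log n}/n$. There is $C=C(c_0,m,b,p)$ such that the following hold for all $P$, all $n\ge2$ and all $N\ge Cn\sqrt{\log n}$.*

*(i) $\mathcal R_{n,p}(P,\epsilon_n)\ge4^{-p-2}\,\mathbb E_P[Z_N^p]-n^{-b}$.*

*(ii) If some estimator satisfies $\mathbb P_Q(d(\hat P_n,\bar Q)\le r)\ge2/3$ for all $Q\in\mathcal U_{\epsilon_n}(P)$, then*
$$\mathbb P_P\big(Z_N>2r+n^{-b}\big)\le2e^{-N/(384n)}.$$

The gap between $n$ and $N$ is necessary. Below the threshold, an estimator with $n$ observations can be far more accurate on a whole neighborhood than the sample mean with $N$ observations is at its center.

**Theorem 2.7** (Optimality of the sample size). *Let $\beta\in(0,1/8]$, and let $k\ge16\beta^{-8}$, $n\ge2$ and $4\beta^{-2}\le N\le\beta^2n\sqrt k$ be integers. There are a set $\mathcal X\subset\mathbb R^{k+2}$ of diameter $2$ with at most $(3/\beta)^k$ points and a law $P$ on it with a unique mean such that, for $\rho(x,y)=\|x-y\|^2$,*
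$$\mathcal R_{n,1}(P,1/k)\le32\beta\,\min\{\Delta_{N,1/2}(P),\ 2\,\mathbb E_P[Z_N]\}.$$
*The minimum on the right is at least $1/(4\beta\sqrt N)$.*

To compare with Theorem 2.5, fix a small $\beta$, take $N=\lfloor\beta^2n\sqrt k\rfloor$, and note that $\log K\le k\log(3/\beta)$ for every $\eta$. For $n$ large relative to $k$ and $\alpha\in\{1/2,1/N\}$ we have $\epsilon\le1/k$. Hence both parts of Theorem 2.5 become false if $\sqrt{\log K}$ is replaced by $o(\sqrt{\log K})$, whatever the constants.

Likewise, take $k=\lfloor\log n/\log(3/\beta)\rfloor$ and rescale $\mathcal X$ by $1/n$. Then the hypothesis of Corollary 2.6 holds with $c_0=2$ and $m=1$, and $\mathbb E_P[Z_N]\ge n^{-2}$ for large $n$. So part (i) of the corollary, with $b=3$ and $p=1$, fails when $C$ is too small.

**Remark 2.8** (Comparison with HEH). By (2.2), letting $N\to\infty$ and then $\gamma,\eta\to0$ in Theorem 2.5(i) recovers the diameter bound, with the optimal constant. For singletons in $\mathbb M(P)$ our proof uses exactly the measures $P_{x,t}$. The new content lies in the second alternative of Definition 2.4, which makes the bound informative for unique means.

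**Remark 2.9** (Related work and sources of the method). Asymptotic efficiency of regular M-estimators is classical (van der Vaart, 1998). Finite-sample lower bounds at a given instance are known for the mean on $\mathbb R$ (Dang et al., 2023) and for stochastic convex optimization (Jiang and Pananjady, 2026). These rely on linearity or convexity, which Fréchet functions lack in general.

Our proof uses three known ideas. The laws sharing a minimizer form a convex set (Osband, 1985). A small penalty produces a true minimizer close to a near-minimizer (Borwein and Preiss, 1987). The first inequality of the next lemma is due to Csiszár (1984). Its second inequality is the step that yields $\sqrt{\log K}$ rather than $\log K$. It is akin to entropy bounds for sampling without replacement and to finite de Finetti theorems (Stam, 1978; Berta et al., 2023).

**Lemma 2.10** (Conditioning on symmetric events). *Let $E_1,\dots,E_J\subseteq\mathcal X^N$ be disjoint, permutation invariant Borel sets with $w_j:=P^{\otimes N}(E_j)\ge w>0$. Put $W=\sum_jw_j$ and $\pi_j=w_j/W$, and let $Q_j^\circ$ be the law of one coordinate under $P^{\otimes N}(\cdot\mid E_j)$. Then, for all $j$ and $n$,*
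$$\mathrm{KL}(Q_j^\circ\,\|\,P)\le\frac1N\log\frac1w,\qquad \mathrm{KL}\Big(\sum_j\pi_j(Q_j^\circ)^{\otimes n}\,\Big\|\,P^{\otimes n}\Big)\le\frac nN\log\frac1W+\frac{n(n-1)}{2N^2}\log\frac1w .$$

*Proof.* For a probability vector $\lambda$, let $R_\lambda=\sum_j\lambda_jP^{\otimes N}(\cdot\mid E_j)$. Its density with respect to $P^{\otimes N}$ is $\lambda_j/w_j$ on $E_j$. By symmetry, all its marginals equal $Q_\lambda^\circ=\sum_j\lambda_jQ_j^\circ$. Since
$$\mathrm{KL}(R_\lambda\|P^{\otimes N})=\mathrm{KL}\big(R_\lambda\|(Q^\circ_\lambda)^{\otimes N}\big)+N\,\mathrm{KL}(Q^\circ_\lambda\|P),$$
we obtain
$$N\,\mathrm{KL}(Q_\lambda^\circ\|P)\le\sum_j\lambda_j\log\frac{\lambda_j}{w_j}=\mathrm{KL}(\lambda\|\pi)+\log\frac1W.\tag{2.3}$$
Unit vectors $\lambda$ give the first claim.

For the second, draw $T\sim\pi$ and, given $T$, draw $Y_1,\dots,Y_n$ independently from $Q_T^\circ$. Let $\mu_i$ be the law of $(Y_1,\dots,Y_i)$, and let $\lambda^i$ be the posterior of $T$ given these variables, with $\lambda^0=\pi$. Expressing the mutual information of $T$ and $(Y_1,\dots,Y_i)$ in two ways gives
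$$\mathbb E\,\mathrm{KL}(\lambda^i\|\pi)=i\sum_j\pi_j\mathrm{KL}(Q_j^\circ\|P)-\mathrm{KL}(\mu_i\|P^{\otimes i})\le\frac iN\log\frac1w .$$
The conditional law of $Y_{i+1}$ given $Y_1,\dots,Y_i$ is $Q^\circ_{\lambda^i}$. The chain rule and a second use of (2.3) yield
$$\mathrm{KL}(\mu_n\|P^{\otimes n})=\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(Q^\circ_{\lambda^i}\|P)\le\frac1N\sum_{i=0}^{n-1}\Big(\frac iN\log\frac1w+\log\frac1W\Big).\qquad∎$$

The next lemma realizes each plausible set as the location of population means of laws close to $P$.

**Lemma 2.11** (A prior for each plausible set). *In the setting of Theorem 2.5, let $N\ge n$ and $a\in[\alpha,1]$, and let $A$ be $(N,a)$-plausible. There are finitely many $Q_j\in\mathcal U_\epsilon(P)$ with $d(\bar Q_j,A)\le\eta/2$, probability weights $\pi_j$, and a probability measure $\mu$ on $\mathcal X^n$ such that*
$$\sum_j\pi_jQ_j^{\otimes n}\ge\Big(1-\frac\gamma2\Big)\mu,\qquad\mathrm{KL}(\mu\|P^{\otimes n})\le\frac{3n}{2N}\log\frac2a+\frac{n^2}{2N^2}\log K.$$
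*If $A$ meets $\mathbb M(P)$, one can take $\mu=P^{\otimes n}$.*

*Proof.* Put $s=\gamma/(4n)$ and $\delta=s\,\omega(\eta/2)$, so that $K=K(\delta)$. If $x\in A\cap\mathbb M(P)$, the single measure $P_{x,s}$ suffices. Its only mean is $x$, and it satisfies $H^2(P,P_{x,s})\le2s$ and $P_{x,s}^{\otimes n}\ge(1-ns)P^{\otimes n}$. We may therefore assume $\mathbb P_P(A\cap\mathbb M(P_N)\ne\emptyset)\ge a$.

*Step 1: conditioning.* Let $C_1,\dots,C_K$ be a cover as in the definition of $K(\delta)$. Let $E_j$ be the event that $j$ is the smallest index with $\mathbb M(P_N)\cap A\cap C_j\neq\emptyset$. These events are disjoint, Borel and permutation invariant, and their total probability is at least $a$. Discard those of probability less than $w=a/(2K)$. The remaining events have total probability $W\ge a/2$.

Apply Lemma 2.10 to them and put $\mu=\sum_j\pi_j(Q_j^\circ)^{\otimes n}$. Since $n\le N$, this gives the stated bound on $\mathrm{KL}(\mu\|P^{\otimes n})$. By (1.2) it also gives $H^2(P,Q_j^\circ)\le N^{-1}\log(2K/\alpha)$.

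*Step 2: a near-minimizer.* Choose $z_j\in A\cap C_j$. On $E_j$ some minimizer of $F_N$ lies in $C_j$, so $F_N(z_j)\le F_N(y)+\delta$ for all $y$. By symmetry, $\mathbb E[F_N(y)\mid E_j]=F_{Q_j^\circ}(y)$. Hence
$$F_{Q_j^\circ}(z_j)\le F_{Q_j^\circ}(y)+\delta\qquad\text{for all }y\in\mathcal X.$$

*Step 3: a unique minimizer.* Let $Q_j'=(1-s)Q_j^\circ+s\delta_{z_j}$. If $d(y,z_j)\ge\eta/2$, then
$$F_{Q'_j}(y)-F_{Q'_j}(z_j)\ge-(1-s)\delta+s\,\omega(\eta/2)>0 .$$
So any $x_j\in\mathbb M(Q_j')$ lies within $\eta/2$ of $z_j$. By Lemma 2.2, the measure $Q_j=(1-s)Q_j'+s\delta_{x_j}$ has the unique mean $x_j$.

Finally, $Q_j\ge(1-2s)Q_j^\circ$. This implies $Q_j^{\otimes n}\ge(1-\gamma/2)(Q_j^\circ)^{\otimes n}$. Since $H^2$ is convex and at most $2$, it also implies $H^2(P,Q_j)\le H^2(P,Q_j^\circ)+4s\le\epsilon$. ∎

*Proof of Theorem 2.5.* We use Le Cam's method with two mixtures. Consider two finitely supported priors on $\mathcal U_\epsilon(P)$ whose sets of means $S_0,S_1$ are at distance at least $2r>0$. Let $\nu_0,\nu_1$ be the resulting laws of the $n$ observations, and let $v=(\nu_0\wedge\nu_1)(\mathcal X^n)$ be their overlap. For any nondecreasing $L\ge0$,
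$$2\sup_Q\mathbb E_Q\,L\big(d(\hat P_n,\bar Q)\big)\ge\int\Big[L\big(d(\hat P_n,S_0)\big)+L\big(d(\hat P_n,S_1)\big)\Big]\,d(\nu_0\wedge\nu_1),$$
where the integrand is averaged over any randomization. Every $y$ satisfies $d(y,S_0)+d(y,S_1)\ge2r$. The choices $L(u)=u^p$ and $L=\mathbf 1_{[r,\infty)}$ therefore give
$$\sup_Q\mathbb E_Q\big[d^p(\hat P_n,\bar Q)\big]\ge v\,r^p,\qquad\sup_Q\mathbb P_Q\big(d(\hat P_n,\bar Q)\ge r\big)\ge\frac v2 .\tag{2.4}$$

(i) Write $\Delta=\Delta_{N,\alpha}(P)$. We may assume $r:=\Delta/2-\eta>0$. Choose plausible sets $A,B$ at distance at least $\Delta-\eta$. The hypothesis implies $N\ge n$, so Lemma 2.11 applies to each set with $a=\alpha$. The two sets of means are at distance at least $2r$.

Both $\mu_A$ and $\mu_B$ have relative entropy at most $\gamma^2/16+\gamma^2/18\le\gamma^2/8$ with respect to $P^{\otimes n}$. By (1.2), each is within $\gamma/4$ of $P^{\otimes n}$ in total variation. Thus
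$$v\ge(1-\gamma/2)\big(1-\mathrm{TV}(\mu_A,\mu_B)\big)\ge1-\gamma,$$
and (2.4) proves both claims.

(ii) Write $\mathcal R=\mathcal R_{n,p}(P,\epsilon)$. Let $r>0$, put $a=\mathbb P_P(Z_N\ge2r+\eta)$, and suppose $a\ge\alpha$. Apply Lemma 2.11 to $A=\{y:d(x_0,y)\ge2r+\eta\}$ and to $B=\{x_0\}$. The two sets of means are at distance at least $2r$. Moreover, $\mu_B=P^{\otimes n}$ and $\mathrm{KL}(\mu_A\|P^{\otimes n})\le\frac12\log\frac2a+\frac1{18}$. The last inequality in (1.2) gives
$$v\ge\tfrac14e^{-1/18}\sqrt{a/2}\ge\sqrt a/8,$$
so (2.4) yields $a\le(8\mathcal R/r^p)^2$.

Consequently $Y=((Z_N-\eta)_+/2)^p$ satisfies $\mathbb P(Y\ge u)\le\alpha+\min\{1,(8\mathcal R/u)^2\}$ for all $u>0$. Integrating over $0<u\le(D/2)^p$ gives $\mathbb E Y\le\alpha(D/2)^p+16\mathcal R$, which is the claim. ∎

**Remark 2.12** (Consequence for testing). Under the conditions of part (i), the mixture of Lemma 2.11 is within $\gamma$ of $P^{\otimes n}$ in total variation. Let $A$ be plausible, and consider a test of the hypothesis $d(\bar Q,A)\le\eta/2$ that keeps its level on $\mathcal U_\epsilon(P)$. Its power at $P$ then exceeds its level by at most $\gamma$, however far $A$ is from $\mathbb M(P)$.

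## 3 Unavoidable Slow Rates and Large Constants: Examples

Theorem 2.5 turns results on the plug-in estimator into lower bounds for all estimators. We apply it to the means considered by HEH.

### 3.1 Extrinsic and Procrustean Means

Compact submanifolds of Euclidean space satisfy the covering hypothesis of Corollary 2.6. So do Kendall's shape spaces, which are Lipschitz images of spheres. For a law $P$ that has a unique mean and is not a Dirac measure, finite sample smeariness is measured by the variance modulation $\mathfrak m_N=N\,\mathbb E_P[d^2(\bar P_N,\bar P)]/F_P(\bar P)$. The corollary gives
$$\mathcal R_{n,2}(P,\epsilon_n)\ge\frac{F_P(\bar P)}{256}\,\frac{\mathfrak m_N}N-n^{-b}\qquad(N\ge Cn\sqrt{\log n}).\tag{3.1}$$
So, above the negligible level $n^{-b}$, no estimator reduces the modulation throughout the vicinity by more than a factor of order $\sqrt{\log n}$.

This does not require non-uniqueness anywhere nearby. For the extrinsic mean on a sphere with $\|\mathbb E_PX\|>2\sqrt{\epsilon_n}$, every $Q$ with $H^2(P,Q)\le\epsilon_n$ has $\mathbb E_QX\ne0$ and hence a unique mean. The bound (1.1) is then zero at every such $Q$, whereas (3.1) still applies.

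### 3.2 Intrinsic Means on Manifolds

Let $\mathcal X$ be a closed connected Riemannian manifold of dimension $m\geq1$, and let $\rho=d^2$. Then (3.1) holds here too. For non-degenerate laws the factor $\sqrt{\log n}$ can be removed. Given $P$ with unique mean $o$, put
$$g_x(y)=\frac{d^2(x,y)-d^2(o,y)}{d(x,o)}\qquad(x\ne o),$$
and consider, for $\sigma>0$, the condition
$$\operatorname{Var}_P(g_x)\ge\sigma^2\quad\text{whenever }x\neq o\text{ and }F_P(x)\le F_P(o)+\sigma^2.\tag{V}$$
This condition concerns the noise only. It allows $F_P$ to be arbitrarily flat at $o$.

**Theorem 3.1** (No logarithm on closed manifolds). *Let $P$ have a unique mean.*

*(i) If $P$ is not singular with respect to the normalized volume $\mathrm{vol}$, then (V) holds for some $\sigma>0$. If $P\ge f_0\,\mathrm{vol}$ with $f_0>0$, then $\sigma$ can be chosen depending only on $\mathcal X$ and $f_0$.*

*(ii) Assume (V) and let $\alpha,\gamma\in(0,1)$. There is $C=C(\mathcal X,\sigma,\alpha,\gamma)$ such that, for all $n$ and all $N\ge Cn$,*
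$$\inf_{\hat P_n}\sup_{Q\in\mathcal U_{\gamma/n}(P)}\mathbb P_Q\Big(d(\hat P_n,\bar Q)\ge\frac{\sigma^2}{32D^2}\,\Delta_{N,\alpha}(P)\Big)\ge\frac{1-\gamma}2 .$$

**Example 3.2** (Power smeariness). Suppose $P$ is not singular, has a unique mean, and $N^{\kappa}d(\bar P_N,\bar P)$ converges in law to a limit other than $\delta_0$. Then $\Delta_{N,\alpha}(P)\ge cN^{-\kappa}$ for some $\alpha,c>0$ and all large $N$. By Theorem 3.1, no estimator converges faster than $n^{-\kappa}$ uniformly on $\mathcal U_{1/n}(P)$.

This covers $\kappa=1/(2r+2)$, $r>0$, for the circular laws in Example 3.3 of HEH. It also covers $\kappa=1/6$ for the spherical laws of Eltzner and Huckemann (2019, Theorem 4.3), which mix a point mass with the uniform law on the opposite hemisphere.

**Example 3.3** (Logarithmic smeariness). For $r>0$ put $b_n=(\log\sqrt n)^{-1/r}$. Example 3.4 of HEH gives a law $P$ on the circle with unique mean $0$ such that $\bar P_N/b_N$ converges in law to $\frac12(\delta_{-1}+\delta_1)$.

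For fixed $\beta\in(0,1)$ and large $N$, both arcs $\pm[(1-\beta)b_N,1]$ are $(N,1/3)$-plausible. Hence $\Delta_{N,1/3}(P)\ge(2-o(1))b_N$. Apply Theorem 2.5(i) with $N=\lceil n\log^2n\rceil$, $\gamma=(\log n)^{-1/2}$ and $\eta=1/n$. Then $\log K=O(\log n)$, $\epsilon=o(1/n)$ and $b_N/b_n\to1$, so
$$\mathcal R_{n,p}(P,1/n)\ge(1-o(1))\,b_n^p .$$
This matches the size $(1+o_P(1))\,b_n$ of the plug-in error at $P$, including the constant.

### 3.3 Diffusion Means and Wasserstein Barycenters

For diffusion means on spheres, $\rho$ is the negative logarithm of the heat kernel at a fixed time. It is continuous, and the mean is honest (HEH, Section 3.4), so Theorem 2.5 applies.

The $2$-Wasserstein space over a compact subset of $\mathbb R^m$ is compact. Rounding locations and weights shows that $\log\mathcal N(r)=O(r^{-m}\log(1/r))$. By (2.1), Theorem 2.5 applies with $\eta=1/n$ and $N$ polynomial in $n$. Thus, if the risk of the empirical barycenter at $P$ is bounded below by a negative power of $\log N$, the local minimax risk is bounded below by the same power of $\log n$, up to a constant.

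## 4 Discussion

Non-uniqueness is one of several reasons for a sample Fréchet mean to be inaccurate. Theorem 2.5 shows that, whatever the reason, the inaccuracy is shared by all estimators nearby. In finite dimension, an estimator that must work throughout a small vicinity of $P$ can save at most a factor of order $\sqrt{\log n}$ in sample size. Theorem 2.7 shows that this saving does occur, through bias correction.

Like (1.1), our bounds are minimax statements, and the unfavorable law depends on $n$. This cannot be avoided, since a constant estimator is exact at a single $P$. Theorem 2.5 assumes compactness, whereas Proposition 2.3 does not. We do not know whether the factor $\sqrt{\log n}$ can be removed for all laws on a fixed sphere, including those that violate (V).

## References

- Ahidar-Coutrix, A., Le Gouic, T. and Paris, Q. (2020). Convergence rates for empirical barycenters in metric spaces. *Probab. Theory Related Fields* 177.
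- Berta, M., Gavalakis, L. and Kontoyiannis, I. (2023). A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.
- Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* 33.
- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- Borwein, J. M. and Preiss, D. (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* 303.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.
- Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* 47.
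- Fréchet, M. (1948). Les éléments aléatoires de nature quelconque dans un espace distancié. *Ann. Inst. H. Poincaré* 10.
- Hotz, T. and Huckemann, S. F. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* 67.
- Huckemann, S. F. and Lytchak, A. (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.
- Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2020). Finite sample smeariness of Fréchet means and application to climate. Preprint.
- Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290; *Ann. Inst. Statist. Math.*, online 2026.
- Jiang, L. and Pananjady, A. (2026). Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
- Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.* 25.
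- Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means. arXiv:2610.28301.
- Osband, K. (1985). *Providing Incentives for Better Cost Forecasting.* PhD thesis, University of California, Berkeley.
- Schötz, C. (2019). Convergence rates for the generalized Fréchet mean via the quadruple inequality. *Electron. J. Stat.* 13.
- Stam, A. J. (1978). Distance between sampling with and without replacement. *Statist. Neerlandica* 32.
- Tran, D., Eltzner, B. and Huckemann, S. F. (2021). Smeariness begets finite sample smeariness. arXiv:2103.00469.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Villani, C. (2009). *Optimal Transport: Old and New.* Springer.
- Ziezold, H. (1977). On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. *Trans. Seventh Prague Conference.*

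## A Deferred Proofs

### Proof of Corollary 2.6

The covering hypothesis gives $D\le2c_0$. Both claims are trivial if $D\le n^{-b}$. Otherwise take $\gamma=1/4$ and $\eta=n^{-b}/2$. By (2.1), $\log K\le C'\log n$ with $C'=C'(c_0,m,b)$.

For (i), take $\alpha=n^{-b}/(1+(2c_0)^p)$. If $C$ is large, the hypothesis of Theorem 2.5(ii) holds and $\epsilon\le\epsilon_n$. The claim then follows from $(Z_N-\eta)_+^p\ge2^{-p}Z_N^p-\eta^p$.

For (ii), take $\alpha=2e^{-N/(384n)}$. If $C$ is large, then $\alpha<1$, the hypothesis of Theorem 2.5(i) holds, and
$$\epsilon=\frac1{4n}+\frac1{384n}+\frac{\log K}N\le\epsilon_n .$$
Since $(1-\gamma)/2>1/3$, the theorem forces $\Delta_{N,\alpha}(P)/2-\eta\le r$. Now apply (2.2). ∎

### Proof of Theorem 2.7

We construct a space in which the mean essentially encodes the norm of a $k$-dimensional expectation. The plug-in estimator of this norm is biased. The bias is removed by omitting diagonal terms, as is classical for quadratic functionals (Bickel and Ritov, 1988).

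*The space.* Put $s=1/(2\sqrt N)$ and $\ell=s/\beta\le1/4$. Let $U\ni0$ be a maximal $\beta s$-separated subset of the closed ball of radius $s$ about $0$ in $\mathbb R^k$. Every point of the ball is within $\beta s$ of $U$, and $|U|\le(1+2/\beta)^k$. Define
$$z(u)=\big(u,\ \ell\cos(\|u\|/s),\ \ell\sin(\|u\|/s)\big),\qquad\mathcal X=\{(\pm e_i,0,0):1\le i\le k\}\cup z(U).$$
Then $\mathcal X$ has diameter $2$ and $|\mathcal X|\le2k+(1+2/\beta)^k\le(3/\beta)^k$. Let $P$ be uniform on the points $(\pm e_i,0,0)$.

The means of a law on $\mathcal X$ are the points of $\mathcal X$ nearest to its Euclidean expectation. In particular, $\mathbb M(P)=\{z(0)\}$. We write $V$ for the first $k$ coordinates of an observation, so that $\|V\|\le1$.

*Location of means.* Suppose a law has expectation $(\theta,w)\in\mathbb R^k\times\mathbb R^2$ with $\|w\|\le\ell\beta^4/4$, and $z(u)$ is one of its means. For $u'\in U$, the squared distance from $z(u')$ to $(\theta,w)$ differs from $\|u'-\theta\|^2+\ell^2+\|w\|^2$ by at most $2\ell\|w\|\le\beta^2s^2/2$. Hence
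$$\|u-\theta\|^2\le\big((\|\theta\|-s)_++\beta s\big)^2+\beta^2s^2,$$
and so $\|u-\theta\|\le(\|\theta\|-s)_++2\beta s$. Together with $\|u\|\le s$, this gives
$$\big|\,\|u\|-\min\{\|\theta\|,s\}\big|\le2\beta s.\tag{A.1}$$

*The sample mean.* Under $P$, the empirical measure $P_N$ has expectation $(\bar V_N,0)$. The variable $\|\bar V_N\|^2$ has mean $1/N$ and variance at most $2/(kN^2)$. By Chebyshev's inequality, $\|\bar V_N\|\ge s$ with probability at least $1-32/(9k)\ge1/2$.

On this event, (A.1) shows that a sample mean of the form $z(u)$ has $\|u\|/s\in[3/4,1]$. Its distance from $z(0)$ is therefore at least $2\ell\sin(3/8)\ge\ell/2$. A sample mean of the form $(\pm e_i,0,0)$ has distance at least $1$ from $z(0)$. Thus
$$\min\{\Delta_{N,1/2}(P),\ 2\,\mathbb E_P[Z_N]\}\ge\frac\ell2=\frac1{4\beta\sqrt N}.\tag{A.2}$$

*A better estimator.* Let $Q\in\mathcal U_{1/k}(P)$ have expectation $(\theta,w)$. Since $\mathrm{TV}(P,Q)\le k^{-1/2}\le\beta^4/4$, we have $\|\theta\|\le\beta^4/2$ and $\|w\|\le\ell\beta^4/4$. The distance from $(\theta,w)$ to $z(0)$ is less than $1/2$, and its distance to each $(\pm e_i,0,0)$ exceeds $1/2$. So $\bar Q=z(u)$ for some $u$ satisfying (A.1).

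The matrix $S=\mathbb E_Q[VV^T]$ has Frobenius norm $\|S\|_F\le k^{-1/2}+2\,\mathrm{TV}(P,Q)\le3k^{-1/2}$. Put
$$G=\frac1{n(n-1)}\sum_{i\ne j}\langle V_i,V_j\rangle,\qquad\tau^2=\frac3{n\sqrt k}.$$
Then $\mathbb E_QG=\|\theta\|^2$, and the variance formula for U-statistics gives
$$\operatorname{Var}_QG\le\frac4n\,\theta^TS\theta+\frac2{n(n-1)}\|S\|_F^2\le4\tau^2\|\theta\|^2+4\tau^4 .$$
If $\|\theta\|\ge\tau$, bound $|\sqrt{G_+}-\|\theta\||$ by $|G-\|\theta\|^2|/\|\theta\|$. Otherwise bound it by $|G-\|\theta\|^2|^{1/2}$. In both cases
$$\mathbb E_Q\big|\sqrt{G_+}-\|\theta\|\big|\le3\tau\le11\beta s,$$
where the last step uses $N\le\beta^2n\sqrt k$.

Let $\hat u\in U$ be a point nearest to $\min\{\sqrt{G_+},s\}\,e_1$, and set $\hat P_n=z(\hat u)$. By (A.1), $\mathbb E_Q|\|\hat u\|-\|u\||\le(1+11+2)\beta s$. Therefore
$$\mathbb E_Q\|z(\hat u)-z(u)\|\le2s+\frac\ell s\cdot14\beta s=16\beta\ell .$$
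Together with (A.2), this proves the theorem. ∎

### Proof of Theorem 3.1

We write $Pf=\int f\,dP$ and note that $|g_x|\le2D$.

*Part (i).* If (V) fails for every $\sigma$, there are $x_i\ne o$ with $F_P(x_i)\to F_P(o)$ and $\operatorname{Var}_P(g_{x_i})\to0$. Uniqueness and compactness give $x_i\to o$. Along a subsequence, the directions from $o$ to $x_i$ converge to a unit vector $v$. Off the cut locus of $o$, the functions $g_{x_i}$ then converge pointwise to $g=-2\langle v,\exp_o^{-1}(\cdot)\rangle$.

Apply Fatou's lemma to $\iint(g_{x_i}(y)-g_{x_i}(y'))^2\,dP(y)\,dP(y')$. It shows that $P$ is carried by the cut locus together with one level set of $g$. Both have volume zero, so $P$ is singular.

If $P\ge f_0\,\mathrm{vol}$, then $\operatorname{Var}_P\ge f_0\operatorname{Var}_{\mathrm{vol}}$. It therefore suffices to bound $\operatorname{Var}_{\mathrm{vol}}(g_x)$ away from zero over all pairs $x\ne o$. Suppose it tends to zero along a convergent sequence of pairs. If the two limit points coincide, the preceding argument gives a contradiction, because $d^2$ is jointly smooth off the cut locus. If they differ, the functions converge uniformly to a continuous function with opposite nonzero values at the two limit points. This function has positive variance, again a contradiction.

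*Part (ii), Step 1: a maximal inequality.* We claim that
$$\mathbb E\sup_{x\ne o}|(P_N-P)g_x|\le C_1/\sqrt N\qquad\text{with }C_1=C_1(\mathcal X).\tag{A.3}$$
On a closed manifold there is $\Lambda\ge0$ such that $t\mapsto d^2(c(t),y)-\Lambda t^2$ is concave for every unit speed geodesic $c$ and every $y$ (Villani, 2009, Chapter 10, Third Appendix). For unit vectors $v\in T_o\mathcal X$ and $t\in(0,D]$, put
$$h_{t,v}(y)=\frac{d^2(\exp_o(tv),y)-d^2(o,y)}t-\Lambda t .$$
These functions are bounded by $B=(2+\Lambda)D$, and by concavity they are nonincreasing in $t$. They are Lipschitz in $v$ with a constant $L=L(\mathcal X)$, because the differential of $\exp_o$ is bounded on the ball of radius $D$. Each $g_x$ differs from some $h_{t,v}$ by a constant.

Let $\zeta\in(0,1)$. For each $v$ in a $\zeta$-net of the unit sphere, split $(0,D]$ into at most $2B/\zeta+2$ intervals on which $t\mapsto Ph_{t,v}$ varies by at most $\zeta$. The pointwise infimum and supremum of $h_{t,v}$ over such an interval are monotone limits, so their $P$-integrals differ by at most $\zeta$. Widening each such pair by $L\zeta$ gives $O(\zeta^{-m})$ brackets of $L^2(P)$-size $O(\sqrt\zeta)$ that cover all $h_{t,v}$.

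By Corollary 19.35 of van der Vaart (1998), $\sqrt N\,\mathbb E\sup|(P_N-P)h_{t,v}|$ is at most a universal multiple of the bracketing entropy integral over $(0,B)$. That integral is bounded in terms of $\mathcal X$ alone, which proves (A.3).

*Step 2: a distant near-minimizer.* We may assume $\Delta=\Delta_{N,\alpha}(P)>0$. Put $C_2=2C_1/\alpha$. By Markov's inequality, the supremum in (A.3) is at most $C_2/\sqrt N$ with probability at least $1-\alpha/2$. By (2.2), some sample in this event has a sample mean $x$ with $d(x,o)\ge\Delta/2$. Fix this $x$.

Since $P_Ng_x\le0$ for that sample, $Pg_x\le C_2/\sqrt N$. Hence $F_P(x)-F_P(o)\le C_2D/\sqrt N\le\sigma^2$ if $C$ is large, and (V) gives $\operatorname{Var}_P(g_x)\ge\sigma^2$.

*Step 3: tilting.* Put $\lambda=2C_2/(\sigma^2\sqrt N)$ and
$$dQ=\big(1-\lambda(g_x-Pg_x)\big)\,dP.$$
If $C$ is large, $Q$ is a probability measure with $\mathrm{KL}(Q\|P)\le\lambda^2\operatorname{Var}_P(g_x)\le\gamma^2/(2n)$. For every $z\neq o$ we have $Qg_z=Pg_z-\lambda\operatorname{Cov}_P(g_x,g_z)$ and $Pg_z\ge0$. Therefore
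$$Qg_x\le-\lambda\sigma^2/2\qquad\text{and}\qquad Qg_z\ge-4D^2\lambda .$$
Let $z\in\mathbb M(Q)$. The first inequality shows that $z\ne o$, and
$$-4D^2\lambda\,d(z,o)\le F_Q(z)-F_Q(o)\le F_Q(x)-F_Q(o)\le-\tfrac12\lambda\sigma^2d(x,o).$$
Thus $d(z,o)\ge\sigma^2\Delta/(16D^2)$.

With $s=\gamma/(4n)$, the law $Q_{z,s}$ has the unique mean $z$ and satisfies $H^2(P,Q_{z,s})\le\gamma^2/(2n)+2s\le\gamma/n$. By (1.2), the overlap of $Q_{z,s}^{\otimes n}$ and $P^{\otimes n}$ is at least $(1-\gamma/4)(1-\gamma/2)\ge1-\gamma$. Applying (2.4) to $P$ and $Q_{z,s}$ completes the proof. ∎
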